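# Exact Optimality and Midpower Bounds for Quadratic Distance Tests of a Simple Null

Claude

*Autonomous unpublished manuscript*

In this article, we ask whether any test can improve on the midpower manifold of a quadratic distance test, the set of alternatives at which its power is one half. For a simple null hypothesis, none can. At every sample size, and for every nonnegative definite kernel of finite trace, the $U$-statistic test of size $0<\alpha<1/2$ is exactly most powerful against a prior carried by its own midpower manifold. Every other test of size at most $\alpha$ has power below one half somewhere on that manifold. We then locate the manifold, using a sharp inequality: the median of a nonnegative Gaussian quadratic form is at most one largest eigenvalue below its mean. For bounded kernels, this determines the minimax separation needed for power one half up to one eigenvalue and a dimension-free error of order $n^{-1/8}$. For a normal mean with known covariance, the last error is absent.

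KEY WORDS: Maximin test; Median inequality; Midpower manifold; Minimax separation; Neyman–Pearson lemma; Stopped Brownian motion.

## 1. INTRODUCTION

Kernel-based distances are widely used to assess the fit of a statistical model. Lindsay, Markatou, and Ray (2014), hereafter LMR, proposed comparing the resulting tests through their *midpower manifolds*. They replaced power by a normal surrogate, whose midpower manifold is a level set of a noncentrality index. Their midpower lemma identifies the kernel that maximizes an average of this index. They also anticipated that no bandwidth would have its manifold inside those of all other bandwidths.

That analysis compares kernels with kernels, and it uses approximate power. We ask how much can be gained by admitting all tests and using true power.

There are two main results. The first is an *exact midpower lemma*, which shows that no uniform gain is possible at any sample size (Section 3). On a finite sample space we also give a converse. The second shows that, for bounded kernels, the surrogate manifold drawn with the exact critical value marks the minimax boundary, up to one eigenvalue and a vanishing error (Section 4). Section 5 applies both to testing multivariate normality.

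We begin with the object of study. Let $X_1,\ldots,X_n$ be a sample from $F$, and let $G$ be the null distribution. A test $\psi$ may be randomized. Its power is $\beta_\psi(F)=\int\psi\,dF^n$, and its size is $\beta_\psi(G)$.

*Definition 1.* The *true midpower manifold* of $\psi$ is $\mathcal M(\psi)=\{F\ll G:\beta_\psi(F)=1/2\}$.

*Example 1.* Our running example is that of LMR. The null is the standard normal distribution on $\mathbb R^d$, and the kernel is $K_h(x,y)=\exp\{-\|x-y\|^2/(2h^2)\}$.

Earlier optimality results for quadratic tests are of three kinds.

- *Exact results.* Under spherical symmetry, the chi-squared test of a normal mean has best average power on spheres (Wald 1943). Without symmetry, convex acceptance regions in exponential families are admissible, by an argument that uses remote alternatives (Birnbaum 1955; Stein 1956). Kiefer and Schwartz (1965) proved admissibility of many multivariate normal tests by constructing priors.
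- *Local results.* Quadratic tests arise as the alternatives shrink to the null (Bernshtein 1983; Brown and Marden 1992; Goeman, van de Geer, and van Houwelingen 2006).
- *Rates and limits.* These include asymptotic admissibility (Bierens and Ploberger 1997) and minimax rates for kernel tests (Hagrass, Sriperumbudur, and Li 2023; Li and Yuan 2024).

Theorem 1 needs neither symmetry nor a limit, and it places the prior on a surface chosen in advance. We know of no earlier finite-sample result of this kind for general kernel tests. Work on minimax separation is discussed in Section 4.

## 2. QUADRATIC DISTANCE TESTS

Let the sample space $\mathcal X$ have a countably generated $\sigma$-field. Let $\mathcal P$ be the set of distributions $F\ll G$, with the $L_1(G)$ distance between the densities $f=dF/dG$. Every power function is continuous on $\mathcal P$.

By a *nonnegative definite (NND) kernel of finite trace* we mean

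$$
K(x,y)=\sum_k e_k(x)e_k(y),\qquad \int K(x,x)\,dG(x)<\infty,
$$

where $e=(e_1,e_2,\ldots)$ is a measurable map into $\ell_2$. Expanding a root kernel in a countable orthonormal basis gives this form. The quadratic distance is $\mathbb D(F,G)=\|E_Fe-E_Ge\|^2$. Replacing $e$ by $e-E_Ge$ gives the centered kernel $K^{\rm ctr}$, and the unbiased estimator of the distance is

$$
U_n=\frac1{n(n-1)}\sum_{i\ne j}K^{\rm ctr}(X_i,X_j).
$$

*Definition 2.* A *quadratic test* is $\phi=I(T>c)$, where

$$
T(\mathbf x)=\sum_{i\ne j}K(x_i,x_j)+\sum_i b(x_i), \tag{1}
$$

$K$ is an NND kernel of finite trace, and $b$ is a real measurable function that is bounded above.

Taking $b=0$ and a multiple of the centered kernel gives the test based on $U_n$. For a bounded kernel, taking $b(x)=K^{\rm ctr}(x,x)$ gives the test based on the empirical distance $\mathbb D(\hat F,G)$. Pearson's chi-squared test is an instance. Throughout, $\alpha$ denotes the exact size of $\phi$.

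## 3. EXACT POWER CONSIDERATIONS

### 3.1 The Exact Midpower Lemma

The midpower lemma of LMR starts from a prior and produces a kernel. We start from a kernel and a surface around the null, and produce a prior on that surface.

The construction lets the log-density perform a Brownian motion with covariance $K$ until the distribution reaches the surface. Exponentiated Gaussian processes are familiar priors (Lenk 1988), and reweighting a prior to cancel normalizing constants goes back to Kiefer and Schwartz (1965). Stopping is what confines the prior to the surface.

*Theorem 1* (Exact Midpower Lemma). Let $n\ge1$, and let $\phi=I(T>c)$ be a quadratic test of size $\alpha>0$. Let $\mathcal N\subset\mathcal P$ be an open set containing $G$, with $\sup_{\mathcal N}\beta_\phi<1$. Then there are a probability measure $W$ on the boundary $\partial\mathcal N$ and a constant $k>0$ such that the density $L$ of $\int F^n\,dW(F)$ with respect to $G^n$ satisfies, almost everywhere,

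$$
L>k\ \text{ if }T>c,\qquad L\le k\ \text{ if }T=c,\qquad L<k\ \text{ if }T<c. \tag{2}
$$

Consequently every test $\psi$ of size at most $\alpha$ satisfies

$$
\int\beta_\psi\,dW\le\int\beta_\phi\,dW, \tag{3}
$$

with equality only if $\psi=\phi$ almost everywhere under $G^n$.

*Proof. Step 1: A diffusion of alternatives.* Let $B_1,B_2,\ldots$ be independent standard Brownian motions, with their completed filtration. In this proof $E$ is expectation over them.

For each $y$, the series $Y_t(y)=\sum_k e_k(y)B_k(t)$ converges almost surely, uniformly on bounded time intervals. Set the path equal to zero where this fails. Then $Y$ is jointly measurable and continuous in $t$, and $\operatorname{cov}(Y_t(x),Y_t(y))=tK(x,y)$. Define

$$
\rho_t(y)=\exp\{Y_t(y)-tK(y,y)/2+tb(y)/2\}.
$$

For fixed $y$, the process $A_t=\exp\{Y_t(y)-tK(y,y)/2\}$ is a martingale. With $v=tK(y,y)$, we have $E(A_t\log^+A_t)\le v/2+\sqrt v$. Doob's $L\log L$ inequality therefore gives

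$$
E\sup_{u\le t}A_u\le C\{1+tK(y,y)\}.
$$

The trace is finite and $b$ is bounded above, so almost surely $\sup_{u\le t}\rho_u$ is $G$-integrable for every $t$. By dominated convergence, $t\mapsto\rho_t$ is continuous in $L_1(G)$.

Let $F_t$ have density $\rho_t/\int\rho_t\,dG$. This is a continuous adapted process in $\mathcal P$ with $F_0=G$. Hence

$$
\tau=\inf\{t:F_t\notin\mathcal N\}
$$

is a strictly positive stopping time, and $F_\tau\in\partial\mathcal N$ whenever $\tau<\infty$.

*Step 2: A martingale identity.* For each fixed sample $\mathbf x$,

$$
M_t(\mathbf x)=\exp\Big\{\sum_iY_t(x_i)-\frac t2\sum_{i,j}K(x_i,x_j)\Big\}
$$

is a positive martingale with mean one. Put $s(\mathbf x)=\{T(\mathbf x)-c\}/2$. By (1),

$$
R_t(\mathbf x):=e^{-ct/2}\prod_i\rho_t(x_i)=M_t(\mathbf x)\,e^{ts(\mathbf x)}. \tag{4}
$$

Moreover, $R_t\,dG^n=w_t\,dF_t^n$, where $w_t=e^{-ct/2}(\int\rho_t\,dG)^n$.

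*Step 3: The weights have bounded mean.* Let $\eta=1-\sup_{\mathcal N}\beta_\phi>0$. Since $F_{t\wedge\tau}$ lies in the closure of $\mathcal N$, the test accepts under it with probability at least $\eta$. On the acceptance region $s\le0$, so $R\le M$ there. Fubini's theorem and optional stopping give

$$
\eta\,Ew_{t\wedge\tau}\le E\big[w_{t\wedge\tau}\{1-\beta_\phi(F_{t\wedge\tau})\}\big]=\int_{\{s\le0\}}ER_{t\wedge\tau}\,dG^n\le1. \tag{5}
$$

By Fatou's lemma, $Z:=E[w_\tau;\tau<\infty]\le1/\eta$.

*Step 4: No mass is lost on the rejection region.* Let $p_t(\mathbf x)=E[M_t(\mathbf x);\tau>t]$. Optional stopping gives $E[M_\tau;\tau\le t]=1-p_t$. Thus $p_t$ decreases to a limit $p_\infty$, and $E[M_\tau;\tau<\infty]=1-p_\infty$. By (4) and (5),

$$
\int e^{ts}p_\infty\,dG^n\le\int e^{ts}p_t\,dG^n=E[w_t;\tau>t]\le1/\eta .
$$

Letting $t\to\infty$ shows that $p_\infty=0$ almost everywhere on $\{s>0\}$.

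*Step 5: The prior.* Set

$$
\ell(\mathbf x)=E[R_\tau(\mathbf x);\tau<\infty]=E[M_\tau(\mathbf x)e^{\tau s(\mathbf x)};\tau<\infty].
$$

Because $\tau>0$, Step 4 gives $\ell>1$ almost everywhere on $\{s>0\}$. It also gives $\ell\le1$ on $\{s=0\}$ and $\ell<1$ on $\{s<0\}$. In particular, $Z=\int\ell\,dG^n\ge\alpha>0$. Define

$$
W(\mathcal A)=Z^{-1}E[w_\tau;\ \tau<\infty,\ F_\tau\in\mathcal A].
$$

This is a probability measure on $\partial\mathcal N$, and $L=\ell/Z$. So (2) holds with $k=1/Z$.

Finally, (2) gives

$$
\int(\beta_\phi-\beta_\psi)\,dW=\int|\phi-\psi|\,|L-k|\,dG^n+k\{\alpha-\beta_\psi(G)\},
$$

which proves (3). Equality forces $\psi=\phi$ almost everywhere on $\{T\ne c\}$. That uses up the size $\alpha$, so $\psi=0=\phi$ almost everywhere on $\{T=c\}$. □

### 3.2 Consequences for Midpower Analysis

*Corollary 1.* Let $\phi$ be a quadratic test of size $\alpha$, and let $0<\alpha<\beta<1$. The contour $\{F\in\mathcal P:\beta_\phi(F)=\beta\}$ is nonempty. Every test of size at most $\alpha$ that is not almost everywhere equal to $\phi$ has power strictly below $\beta$ at some point of it. Thus $\phi$ is the unique maximin test against this contour.

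*Proof.* Apply Theorem 1 to $\mathcal N=\{\beta_\phi<\beta\}$. □

With $\beta=1/2$, Corollary 1 confirms the expectation of LMR about bandwidths and extends it to every competitor. A test that selects its kernel from the data, or combines several bandwidths, must lose somewhere on $\mathcal M(\phi)$ unless it coincides with $\phi$.

LMR measure sensitivity by the first point along a target family $\{F_\delta\}$ at which the power reaches one half. The conclusion holds in that sense too, with no assumption that power curves are monotone.

*Corollary 2.* Let $\phi$ be a quadratic test of size $0<\alpha<1/2$. Let $\psi$ have size at most $\alpha$, and suppose it is not almost everywhere equal to $\phi$. There is a continuous family $\{F_\delta:0\le\delta\le1\}$ with $F_0=G$ such that $\beta_\phi(F_1)=1/2$, while $\beta_\psi(F_\delta)<1/2$ for all $\delta$.

*Proof.* Let $\mathcal N$ be the path component of $G$ in the open set $\mathcal O=\{\max(\beta_\phi,\beta_\psi)<1/2\}$. Balls in $\mathcal P$ are convex, so $\mathcal N$ is open and $\partial\mathcal N$ does not meet $\mathcal O$.

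Theorem 1 gives $F_1\in\partial\mathcal N$ with $\beta_\psi(F_1)<\beta_\phi(F_1)\le1/2$. Since $F_1\notin\mathcal O$, we have $\beta_\phi(F_1)=1/2$. Take a ball about $F_1$ on which $\beta_\psi<1/2$. Join $G$ to a point of this ball within $\mathcal N$, and continue along the segment to $F_1$. □

### 3.3 A Converse for Discrete Data

Suppose that $\mathcal X$ is finite, $G$ has full support, and $0<\alpha<1$. The condition of Theorem 1 then holds whenever the closure of $\mathcal N$ consists of strictly positive distributions. For instance, Pearson's test is most powerful against some prior on the boundary of every such neighborhood, whatever its shape.

Apart from the treatment of ties, only quadratic tests have this property. The argument is the local expansion familiar from Bernshtein (1983) and Brown and Marden (1992). We include it to show that Definition 2 cannot be widened in any essential way.

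*Proposition 1.* Let $\mathcal X$ be finite, let $G$ have full support, and let $n\ge2$. Let $\psi$ have size in $(0,1)$, and let $\mathcal N_m$ be open neighborhoods of $G$ with diameters tending to zero. Suppose that, for each $m$, no test of size at most $\beta_\psi(G)$ is strictly more powerful than $\psi$ on all of $\partial\mathcal N_m$. Then there are a nonconstant $T$ of the form (1) and a constant $c$ such that $\psi=1$ on $\{T>c\}$ and $\psi=0$ on $\{T<c\}$.

*Proof.* By the minimax theorem, $\psi$ is most powerful against some prior $W_m$ on the compact set $\partial\mathcal N_m$. Let $L_m$ be the mixture density. The Neyman–Pearson lemma gives $k_m$ such that $\psi=1$ where $L_m>k_m$ and $\psi=0$ where $L_m<k_m$.

Write $u=f-1$, and put

$$
a_m=1-k_m,\qquad b_m(x)=\int u(x)\,dW_m,\qquad K_m(x,y)=\frac12\int u(x)u(y)\,dW_m.
$$

Here $2K_m$ is the optimal kernel of LMR for $W_m$. It is nonzero because $G\notin\partial\mathcal N_m$. Expanding $\prod_i\{1+u(x_i)\}$ gives

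$$
L_m-k_m=a_m+\sum_ib_m(x_i)+\sum_{i\ne j}K_m(x_i,x_j)+o(\|K_m\|),
$$

since the remainder is $O(\int\|u\|^3dW_m)$ and $\int\|u\|^2dW_m=O(\|K_m\|)$.

Divide by $|a_m|+\|b_m\|+\|K_m\|$ and pass to a convergent subsequence. The limit $(a,b,K)$ is nonzero, $K$ is NND, and $\psi$ has the stated form with $c=-a$. Both $b$ and $K$ are centered, so the two sums in (1) have mean zero and are orthogonal under $G^n$. If $T$ were constant, then $b=0$, $K=0$, and $a\ne0$. The size of $\psi$ would then be zero or one. □

## 4. LOCATING THE MIDPOWER MANIFOLD

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K^{\rm ctr}$ under $G$. The noncentrality index of LMR is $n\mathbb D(F,G)/(2\sum\lambda_j^2)^{1/2}$. For the test $I(nU_n>c)$, their surrogate power is one half on the set

$$
\{F:n\mathbb D(F,G)=c\}. \tag{6}
$$

On (6) the *mean* of $nU_n$ is $c$, whereas on the true manifold its *median* is $c$. By Theorem 1, a comparison of mean and median therefore gives a lower bound for all tests.

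### 4.1 A Median Inequality

*Theorem 2.* Let $V$ be a Gaussian vector, with any mean, in a separable Hilbert space. Let $\lambda_1>0$ be the largest eigenvalue of its covariance operator, and let $Q=\|V\|^2$. Then

$$
EQ-\lambda_1\le\operatorname{med}Q\le EQ .
$$

The upper bound is due to Kwapień (1994). For equal eigenvalues, comparisons of mean and median were given by Chen and Rubin (1986) in the central case and by Sen (1989) in the noncentral case. We believe the general lower bound is new. Its constant is sharp, as is seen from $V\sim N(\theta,1)$ with $\theta\to\infty$. The proof continues a Lévy exponent into the complex plane, in the spirit of Rogers (1983).

*Proof.* Up to an additive constant, $Q=\sum_j\lambda_j(Z_j+\theta_j)^2$, with independent standard normal $Z_j$. Because of the first term, the distribution function of $Q$ is continuous, and it is strictly increasing on its support, a half-line. The quantiles of the partial sums therefore converge to those of $Q$, and we may assume that the sum is finite.

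*Upper bound.* Let $\Phi$ be the standard normal distribution function. Ehrhard's (1983) inequality implies that $x\mapsto\Phi^{-1}\{P(Q\le x)\}$ is concave whenever $Q$ is a convex function of a Gaussian vector. Hence

$$
\gamma(z):=\text{the }\Phi(z)\text{ quantile of }Q\quad\text{is convex in }z. \tag{7}
$$

This property passes to infinite sums. Jensen's inequality gives $\gamma(0)\le E\gamma(Z_1)=EQ$.

*Lower bound, Step 1: Removing one chi-squared variable.* Scale so that $\lambda_1=1$. For $\operatorname{Re}\zeta\ge0$,

$$
\log Ee^{-\zeta\lambda\{(Z+\theta)^2-1-\theta^2\}}=\frac12\int_0^{2\lambda}\frac{m\zeta^2}{1+m\zeta}\,dm+\frac{2\lambda^2\theta^2\zeta^2}{1+2\lambda\zeta}.
$$

Sum over $j$ and set aside the integral term for $j=1$, which belongs to a centered $\chi^2_1$ variable. It follows that $Q-EQ+1$ has the law of $S_1+Z^2$, where $Z$ is standard normal and $S_t$ is an independent Lévy process with

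$$
Ee^{-\zeta S_t}=e^{t\Psi(\zeta)},\qquad\Psi(\zeta)=\int_{[0,2]}\frac{\zeta^2}{1+m\zeta}\,\nu(dm),
$$

for a finite measure $\nu$.

Such a process exists and has no negative jumps. Indeed, for $m>0$ the integrand is the exponent of a compensated compound Poisson process with rate $m^{-2}$ and exponential jumps of mean $m$. For $m=0$ it is the exponent of a Brownian motion.

We must show that $p(1)\le1/2$, where $p(t)=P(S_t+Z^2\le0)$. The law of $S_1+Z^2$ has no atoms and depends weakly continuously on $\nu$. We may thus assume that $\nu$ has positive masses $\nu_0,\ldots,\nu_N$ at finitely many points $0=m_0<m_1<\cdots<m_N\le2$.

*Step 2: A Laplace transform.* Now $\Psi$ is a bijection of $(0,\infty)$ with $\Psi'>0$. Let $\zeta(q)$ be its inverse. The resolvent formula for a Lévy process with one-sided jumps (Kyprianou 2014, Corollary 8.9) gives, for $q,y>0$,

$$
\int_0^\infty e^{-qt}P(-S_t\ge y)\,dt=\frac{\zeta'(q)}{\zeta(q)}\,e^{-\zeta(q)y}.
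$$

Put $y=Z^2$ and average over $Z$. With $v(q)=\sqrt{1+2\zeta(q)}$,

$$
\int_0^\infty e^{-qt}p(t)\,dt=\frac{\zeta'(q)}{\zeta(q)v(q)}=H'(q),\qquad H=\log\frac{v-1}{v+1}. \tag{8}
$$

*Step 3: Continuation to the upper half-plane.* Let $\operatorname{Im}q>0$. After clearing denominators, $\Psi(\zeta)=q$ is a polynomial equation of degree $N+2$ whose leading coefficient does not depend on $q$. It has no real root. The number of its roots in the upper half-plane is therefore independent of $q$.

To count them, let $q=iR$ with $R\to\infty$. Two roots are asymptotic to $\pm\sqrt{q/\nu_0}$. The other $N$ are

$$
-\frac1{m_j}+\frac{\nu_j}{m_j^3\,q}\{1+o(1)\},\qquad j=1,\ldots,N,
$$

and these lie in the lower half-plane. So exactly one root lies in the upper half-plane. It is simple, and hence analytic in $q$. Because $\Psi'>0$ on $(0,\infty)$, this root is the analytic continuation of $\zeta(q)$.

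*Step 4: A bound on $\operatorname{Im}H$.* We have

$$
\operatorname{Im}\frac{\zeta^2}{1+m\zeta}=\frac{(\operatorname{Im}\zeta)(2\operatorname{Re}\zeta+m|\zeta|^2)}{|1+m\zeta|^2}.
$$

At $\zeta=\zeta(q)$ this must be positive for some $m\le2$. Hence $\operatorname{Re}\zeta+|\zeta|^2>0$, which is the same as $|1+2\zeta|>1$. The principal square root $v$ thus has $\operatorname{Im}v>0$ and $|v|>1$. It follows that

$$
\frac{v-1}{v+1}=\frac{|v|^2-1+2i\operatorname{Im}v}{|v+1|^2}
$$

lies in the open first quadrant. Therefore $0<\operatorname{Im}H<\pi/2$ on the upper half-plane.

*Step 5: Inversion.* The bounded harmonic function $\operatorname{Im}H$ is the Poisson integral of its boundary values, which vanish on $(0,\infty)$. Thus

$$
\operatorname{Im}H(q)=\int_0^\infty\frac{\operatorname{Im}q}{|q+r|^2}\,\chi(r)\,dr,\qquad0\le\chi\le\tfrac12 .
$$

Divide by $\operatorname{Im}q$ and let $q$ approach the positive axis vertically. This gives $H'(q)=\int_0^\infty(q+r)^{-2}\chi(r)\,dr$ for $q>0$. The function $p$ is continuous, so (8) and the uniqueness of Laplace transforms yield

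$$
p(t)=\int_0^\infty te^{-rt}\chi(r)\,dr\le\tfrac12 . \qquad\square
$$

### 4.2 The Minimax Midpower Radius

For a distribution $F$, let $\lambda_1(F)$ be the largest eigenvalue of the covariance operator $\Sigma_F$ of $e(X)$ under $F$. Thus $\lambda_1(G)=\lambda_1$. If $K(x,x)\le1$ for all $x$, then $\lambda_1(F)\le1$.

*Proposition 2.* There is an absolute constant $C_0$ with the following property. Let $n\ge2$, let $K(x,x)\le1$ for all $x$, and put $\varepsilon_n=C_0\sqrt{1+|c|}\;n^{-1/8}$. For every distribution $F$:

(i) if $P_F(nU_n>c)\ge1/2$, then $n\mathbb D(F,G)\ge c-\varepsilon_n$;

(ii) if $P_F(nU_n>c)\le1/2$, then $n\mathbb D(F,G)\le c+\lambda_1(F)+\varepsilon_n$.

*Proof.* See the Appendix. □

*Definition 3.* The *minimax midpower radius* $r_n(\alpha)$ is the infimum of those $r$ for which some test of size at most $\alpha$ has power greater than $1/2$ at every $F$ with $n\mathbb D(F,G)>r$.

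*Theorem 3.* Under the conditions of Proposition 2, let $\phi=I(nU_n>c)$ have size $0<\alpha<1/2$. Put

$$
\bar\lambda_n=\sup\{\lambda_1(F):n\mathbb D(F,G)\le c+1+\varepsilon_n\}.
$$

Then

$$
c-\varepsilon_n\le r_n(\alpha)\le c+\bar\lambda_n+\varepsilon_n,
$$

and $\phi$ itself achieves the upper bound.

*Proof.* By Corollary 1, each test of size at most $\alpha$ has power at most $1/2$ at some $F\in\mathcal M(\phi)$. By Proposition 2(i), this $F$ has $n\mathbb D(F,G)\ge c-\varepsilon_n$.

Conversely, suppose $\beta_\phi(F)\le1/2$. Proposition 2(ii) and $\lambda_1(F)\le1$ show that $F$ belongs to the set defining $\bar\lambda_n$. A second use of (ii) gives $n\mathbb D(F,G)\le c+\bar\lambda_n+\varepsilon_n$. □

No condition on the degrees of freedom is needed. The surrogate (6) therefore keeps its meaning when the null distribution is far from normal, provided that the exact critical value is used.

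### 4.3 The Normal Mean Problem

For Gaussian data and the linear kernel, the term $\varepsilon_n$ disappears.

*Theorem 4.* Let $X\sim N(\mu,\Sigma)$ on $\mathbb R^d$, where $\Sigma$ is known and positive definite, with largest eigenvalue $\lambda_1$. Let $0<\alpha<1/2$, and let $c$ be the upper $\alpha$ point of $\|X\|^2-\operatorname{tr}\Sigma$ under $\mu=0$.

(a) Every test of $\mu=0$ of size at most $\alpha$ has power at most $1/2$ at some $\mu$ with $\|\mu\|^2\ge c$.

(b) The test $\phi=I(\|X\|^2-\operatorname{tr}\Sigma>c)$ has power greater than $1/2$ whenever $\|\mu\|^2>c+\lambda_1$.

*Proof.* Follow the proof of Theorem 1 with $n=1$, $G=N(0,\Sigma)$, $K(x,y)=x^Ty$, $b(x)=\|x\|^2$, and critical value $c+\operatorname{tr}\Sigma$. Take $\mathcal N=\{\beta_\phi<1/2\}$.

The upper bound on $b$ was used only to make $t\mapsto\rho_t$ a continuous path in $L_1(G)$. Here $\rho_t(y)=\exp\{y^TB(t)\}$, so this holds directly, and $F_t=N(\Sigma B(t),\Sigma)$. The prior is therefore carried by distributions $N(\mu,\Sigma)$ under which $\|X\|^2$ has median $c+\operatorname{tr}\Sigma$.

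Since $E\|X\|^2=\|\mu\|^2+\operatorname{tr}\Sigma$, the upper bound of Theorem 2 gives $\|\mu\|^2\ge c$ for these distributions. Now (3) proves (a). The lower bound of Theorem 2 proves (b). □

*Remark 1.* No test allows the coefficient of $\lambda_1$ in (b) to be reduced uniformly in $\alpha$. Take $d=1$ and $\Sigma=1$, so that $c=z_{\alpha/2}^2-1$. The power of $\phi$ is one half at just two points $\pm\mu_0$, and by the proof of (a) no test exceeds one half at both. As $\alpha\to0$ we have $z_{\alpha/2}-\mu_0=O(\alpha)$, so $\mu_0^2-c\to1$.

*Remark 2.* The nonasymptotic separation in this problem was determined up to constant factors by Baraud (2002) for isotropic $\Sigma$ and by Blanchard and Fermanian (2021) for general $\Sigma$. The latter authors also treat unknown covariance and give upper bounds for bounded kernels. Sharp constants are known in limits where the effective dimension tends to infinity (Ingster and Suslina 2003). At power one half, Theorem 4 replaces the constant factors by the additive interval $[c,c+\lambda_1]$, for every $\Sigma$ and without a limit.

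## 5. TESTING FOR MULTIVARIATE NORMALITY

*Example 1, continued.* Fix $0<\alpha<1/2$. The statistic $U_n$ is a nonconstant analytic function of the sample, so its null distribution is continuous. There is therefore an exact size $\alpha$ critical value $c_n$.

By Corollary 1, the normal kernel test is uniquely maximin on its own midpower manifold, for every $h$, $d$, and $n\ge2$. The same holds for the $U$-statistic test with the Pearson-normal kernel of LMR, which is unbounded but has finite trace. That kernel did poorly against the mixtures in their study. Even so, no test of the same size can improve on its whole manifold.

For the normal kernel we can also evaluate Theorem 3. Let $c_\alpha$ be the upper $\alpha$ point of $\sum_j\lambda_j(Z_j^2-1)$. Let $\mathbb B=(1+4/h^2)^{1/2}$, the uncentered binning index of LMR.

*Corollary 3.* In Example 1, for fixed $d$ and $h$,

$$
c_\alpha\le\liminf_{n\to\infty}r_n(\alpha)\le\limsup_{n\to\infty}r_n(\alpha)\le c_\alpha+\lambda_1 .
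$$

For fixed $h$ and $\alpha$, the relative width of this interval satisfies $\lambda_1/c_\alpha=O(a^d)$ as $d\to\infty$, where $a=2\sqrt{\mathbb B}/(1+\mathbb B)<1$.

*Proof.* The null limit law of $nU_n$ gives $c_n\to c_\alpha$. It remains, for the first claim, to show that $\bar\lambda_n\to\lambda_1$.

Suppose $\mathbb D(F_n,G)\to0$. This distance is the integral, against a Gaussian weight, of the squared difference of the characteristic functions. These functions therefore converge in measure on bounded sets. The pointwise square of $K_h$ is again a normal kernel, so bounded convergence gives

$$
\|E_{F_n}(e\otimes e)-E_G(e\otimes e)\|_{\rm HS}^2=\iint K_h(x,y)^2\,d(F_n-G)(x)\,d(F_n-G)(y)\to0 .
$$

The means of $e$ also converge. Hence $\Sigma_{F_n}\to\Sigma_G$ in norm, as required.

For the second claim, the eigenvalues of the univariate uncentered kernel form a geometric sequence (Lindsay et al. 2008). Their sum is $1$ and the sum of their squares is $1/\mathbb B$, so the largest is $2/(1+\mathbb B)$. In dimension $d$ the eigenvalues are products of these.

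Centering subtracts a rank-one nonnegative operator from $E_G(e\otimes e)$. Interlacing therefore gives $\lambda_1^2/\sum\lambda_j^2\le a^{2d}/(1-a^{2d})$. By the central limit theorem, $c_\alpha\sim z_\alpha(2\sum\lambda_j^2)^{1/2}$, and the claim follows. □

## 6. CONCLUDING DISCUSSION

For a simple null, the midpower manifold of a quadratic test cannot be pulled inward everywhere. This does not say that a given kernel is good against a given family of alternatives. Every test concentrates its power on a limited set of directions (Janssen 2000), and choosing those directions remains the design problem that LMR address. Our results show that any change of test is paid for somewhere on the manifold, and that for bounded kernels the noncentrality index says approximately where the manifold lies.

There are three limitations. First, estimated parameters and permutation critical values are not covered, because the martingale identity (4) uses a kernel and a critical value that do not depend on the data. Second, the exponent $1/8$ in Proposition 2 has not been optimized, and the lower bound of Theorem 3 is informative only when $c$ is large compared with $\varepsilon_n$. In particular, Corollary 3 lets $n$ grow before $d$. Third, the additive bounds of Section 4 concern power one half, although Corollary 1 holds at every power between $\alpha$ and $1$.

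## APPENDIX: PROOF OF PROPOSITION 2

Below, $C$ denotes absolute constants. Write

$$
\mu=E_Fe-E_Ge,\qquad\Delta=n\|\mu\|^2=n\mathbb D(F,G),\qquad\sigma=\sqrt{1+\Delta},\qquad\xi_i=e(X_i)-E_Fe .
$$

Then $\|\xi_i\|\le2$ and $\operatorname{tr}\Sigma_F\le1$. Also

$$
nU_n=\frac1{n-1}\sum_{i\ne j}\langle\mu+\xi_i,\mu+\xi_j\rangle
$$

has mean $\Delta$ and variance at most $4\sigma^2$. If $\Sigma_F=0$, then $nU_n=\Delta$ and the result is immediate, so assume otherwise.

*Gaussian replacement.* We use Lindeberg's method, as Huang et al. (2023) do for $U$-statistics. Replace the $\xi_i$, one at a time, by independent centered Gaussian vectors $\eta_i$ with covariance $\Sigma_F$. These satisfy $E\|\eta_i\|^4\le3$. Call the final statistic $nU_n'$.

At step $i$ the statistic has the form $A+\langle\xi_i,J\rangle$, where $(A,J)$ is independent of $(\xi_i,\eta_i)$ and

$$
J=2\mu+\frac2{n-1}\sum_{j\ne i}\tilde\xi_j,\qquad\tilde\xi_j\in\{\xi_j,\eta_j\}.
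$$

Independence and bounded fourth moments give $E\|\sum_{j\ne i}\tilde\xi_j\|^4\le Cn^2$. Hence $E\|J\|^3\le C\sigma^3n^{-3/2}$. Given $(A,J)$, the first two moments of $\langle\xi_i,J\rangle$ and $\langle\eta_i,J\rangle$ agree. For $g$ with three bounded derivatives, Taylor's theorem then gives

$$
|Eg(nU_n)-Eg(nU_n')|\le C\|g'''\|_\infty\,\sigma^3n^{-1/2}.
$$

Next,

$$
nU_n'=n\|\mu+\bar\eta\|^2-\frac1{n-1}\sum_i\|\eta_i-\bar\eta\|^2 .
$$

The subtracted term is independent of the first. It has mean $\operatorname{tr}\Sigma_F$ and variance at most $2/(n-1)$. With $S=n\|\mu+\bar\eta\|^2-\operatorname{tr}\Sigma_F$, it follows that

$$
|Eg(nU_n')-Eg(S)|\le\|g''\|_\infty/(n-1).
$$

Take $g$ to be a smooth step of width $\kappa=\sigma n^{-1/8}$. With $\delta=Cn^{-1/8}$, we obtain

$$
P(S>c+\kappa)-\delta\le P_F(nU_n>c)\le P(S>c-\kappa)+\delta. \tag{A.1}
$$

*Quantiles near the median.* Let $\gamma(z)$ be the $\Phi(z)$ quantile of $S$. We have $ES=\Delta$ and $\operatorname{var}S\le4\sigma^2$. Theorem 2 gives

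$$
\Delta-\lambda_1(F)\le\gamma(0)\le\Delta .
$$

By (7), the increasing function $\gamma$ is convex. Together with Chebyshev's inequality, this gives

$$
|\gamma(z)-\gamma(0)|\le|z|\{\gamma(2)-\gamma(1)\}\le C\sigma|z|,\qquad|z|\le1 .
$$

Suppose first that $\delta\le1/4$, so that $\Phi(3\delta)\ge1/2+\delta$. In case (i), (A.1) gives $c-\kappa\le\gamma(3\delta)$. In case (ii), it gives $c+\kappa\ge\gamma(-3\delta)$. Hence, respectively,

$$
\Delta\ge c-C\sigma n^{-1/8},\qquad\Delta\le c+\lambda_1(F)+C\sigma n^{-1/8}. \tag{A.2}
$$

If $\delta>1/4$, then $n$ is bounded by an absolute constant. In that case (A.2) follows, with a larger $C$, from Chebyshev's inequality for $nU_n$.

It remains to replace $\sigma$ by a multiple of $\sqrt{1+|c|}$. In case (i) there is nothing to prove unless $\Delta<c$, and then $\sigma\le\sqrt{1+|c|}$. In case (ii), (A.2) gives $\sigma^2\le2+|c|+C\sigma$, so $\sigma\le C\sqrt{1+|c|}$. □
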